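# A Short Proof of the Stability Theorem for SA-IGA in Symmetric Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Socially-aware Infinitesimal Gradient Ascent (SA-IGA) is a learning rule in which an agent adapts both its policy and the weight it gives to social welfare. Zhang et al. listed three types of equilibrium points of SA-IGA in symmetric games, and stated that the first two are stable and the third is not. We replace their boundary case analysis by one inequality for the Euclidean distance, and their computation of the spectrum by the fact that the Jacobian has zero trace. Their statement also covers boundary points of the third type, which their proof does not treat. We decide every such point. Some are stable, even in the standard prisoner's dilemma, so the statement needs an exception, which we determine exactly.

**Keywords:** Multiagent Learning · Gradient Ascent · Projected Dynamics · Lyapunov Stability

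## 1 Introduction

Agents that follow the gradients of their own payoffs can settle on an outcome that is poor for all of them. In the prisoner's dilemma (PD) of Table 1 they learn to defect and earn 1 each, although cooperation pays 3.

| | C | D |
|---|---|---|
| **C** | 3/3 | 0/5 |
| **D** | 5/0 | 1/1 |

*Table 1. A prisoner's dilemma (row payoff/column payoff).*

The SA-IGA algorithm of Zhang et al. [1] addresses this by giving each agent an adjustable social attitude. The main theoretical result of [1], its Theorem 3, describes the equilibrium points of SA-IGA under self-play in symmetric two-action games.

In this paper, we derive that result from two features of the learning rule.

- The attitude updates depend only on the policies. Hence, near an equilibrium where both policy gradients are nonzero, the distance to the equilibrium cannot grow.
- No variable appears in its own rate of change. Hence the Jacobian has zero trace, and a nonzero real eigenvalue of either sign implies instability.

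These observations give Theorem 1, which covers every equilibrium treated in the proof in [1].

The statement in [1] goes further than its proof and cannot be proved verbatim. It declares all points of the third type unstable, but the proof assumes that they are interior. Theorem 2 proves the claim at every boundary point where it is true and refutes it at the others. The three types also do not exhaust the equilibria, and Proposition 1 gives the missing ones for games without ties.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 contains the short proof. Section 5 treats the boundary points, the unlisted equilibria and coordination games. Section 6 concludes.

## 2 Related Works

Singh, Kearns and Mansour [3] introduced Infinitesimal Gradient Ascent and analyzed it through a $2\times2$ matrix with zero diagonal. Social attitudes were added in [2] and studied further in [1]. The proof in [1] computes the four eigenvalues of the linearized system. It then argues stability at one family of boundary points by following policies and attitudes separately, and leaves the other families to analogy. We know of no other proof. Our numbering and corrections refer to the arXiv version of [1].

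Both of our main tools are classical. Distance to an equilibrium is the standard Lyapunov function for projected dynamics, as in the monotone attractors of Nagurney and Zhang [5] and of Pappalardo and Passacantando [6]. Vanishing divergence as an obstacle to the stability of mixed equilibria is familiar from the replicator dynamics [7, 8], and Flokas et al. [9] extended it to regularized learning. Our contribution is to apply these ideas to SA-IGA, whose equilibria are typically not isolated, and to settle the boundary cases.

## 3 Background

### 3.1 The SA-IGA dynamics

Agent $i\in\{1,2\}$ plays its first action with probability $p_i$, has social attitude $w_i$, and receives expected payoff $V_i(p_1,p_2)$. The state is $\xi=(p_1,p_2,w_1,w_2)\in K=[0,1]^4$. For a fixed $\varepsilon>0$, SA-IGA follows the field $F=(f_1,f_2,g_1,g_2)$ given by

$$
f_i=\frac{\partial}{\partial p_i}\Big[(1-w_i)V_i+w_i\frac{V_1+V_2}{2}\Big],\qquad g_i=\varepsilon\,(V_i-V_{-i}).\tag{1}
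$$

The payoffs are affine in each $p_i$. Thus $f_i$ does not depend on $p_i$, and $g_i$ does not depend on the attitudes.

In a symmetric game each agent has the payoff matrix $\begin{pmatrix}a&b\\c&d\end{pmatrix}$, with its own action indexing the rows. Put $u=a+d-b-c$ and $k=(c-b)/2$. Then (1) becomes Equation (12) of [1]:

$$
f_i=u\,p_{-i}+k\,w_i+b-d,\qquad g_i=-2\varepsilon k\,(p_i-p_{-i}).\tag{2}
$$

### 3.2 Projection and stability

A coordinate $\xi_j$ is *blocked* if $\xi_j=0$ and $F_j<0$, or if $\xi_j=1$ and $F_j>0$. A solution is an absolutely continuous path in $K$ with $\dot\xi_j=0$ when $\xi_j$ is blocked and $\dot\xi_j=F_j(\xi)$ otherwise. Statements about time derivatives are meant almost everywhere.

A point $\xi^*$ is an *equilibrium* if each coordinate is blocked or has $F_j=0$. It is *stable* if, for each neighborhood of $\xi^*$, all solutions starting close enough to $\xi^*$ stay in that neighborhood.

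We use three standard facts.

- **(F1)** [4, 5] The projection of an $L$-Lipschitz field on a closed convex polyhedron has a unique forward solution from each point. Two solutions satisfy $|\xi(t)-\xi'(t)|\le e^{Lt}|\xi(0)-\xi'(0)|$.
- **(F2)** [10] An equilibrium of a smooth differential equation is unstable if its Jacobian has an eigenvalue with positive real part.
- **(F3)** [11] The limit set of a bounded orbit of a continuous semiflow is nonempty and forward invariant. A continuous function that is monotone along the orbit is constant on this set.

The estimate in (F1), and (F3), are needed only in Section 5.1.

## 4 Dynamics Analysis of SA-IGA

The following two lemmas hold in every two-player two-action game.

**Lemma 1.** *An equilibrium $\xi^*$ at which $f_1\ne0$ and $f_2\neq0$ is stable.*

*Proof.* Write $\xi-\xi^*=(q,v)$, where $q$ is the policy part and $v$ the attitude part. Let $\gamma=\min_i|f_i(\xi^*)|>0$. Every nonzero component of $F(\xi^*)$ points out of $K$, so $(\xi-\xi^*)\cdot F(\xi^*)\le-\gamma|q|$ for $\xi\in K$.

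Let $L$ be a Lipschitz constant of $F$ on $K$. Then $|f(\xi)-f(\xi^*)|\le L|\xi-\xi^*|$. Since $g$ depends only on the policies, $|g(\xi)-g(\xi^*)|\le L|q|$. Blocking only suppresses motion away from $\xi^*$, so

$$
\tfrac12\tfrac{d}{dt}|\xi-\xi^*|^2\le(\xi-\xi^*)\cdot F(\xi)\le|q|\,\big(2L|\xi-\xi^*|-\gamma\big).
$$

Hence the distance to $\xi^*$ cannot increase while it is below $\gamma/(2L)$. ∎

**Lemma 2.** *At a stable equilibrium in the interior of $K$, every eigenvalue of the Jacobian $J$ has real part zero.*

*Proof.* The diagonal of $J$ is zero, so the real parts of its eigenvalues sum to zero. By (F2), none of them is positive. ∎

We now apply the lemmas to symmetric games.

**Theorem 1.** *In a symmetric game, the following points of $K$ are equilibria of SA-IGA.*

1. *$(0,0,w_1^*,w_2^*)$ with $kw_i^*+b-d<0$ for both $i$, and $(1,1,w_1^*,w_2^*)$ with $kw_i^*+a-c>0$ for both $i$.*
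2. *$(1,0,0,1)$ and $(0,1,1,0)$, if $c>b>d$ and $b+c>2a$; and $(1,0,1,0)$ and $(0,1,0,1)$, if $b>c>a$ and $b+c>2d$.*
3. *$(p^*,p^*,w^*,w^*)$ with $p^*=\frac{b-c}{2u}w^*+\frac{d-b}{u}$, where $u\ne0$.*

*All points of types 1 and 2 are stable. All interior points of type 3 are unstable.*

*Proof.* Up to exchanging the agents, the values of (2) at the points of types 1 and 2 are as follows.

| Point | $(f_1,f_2)$ | $g_1=-g_2$ |
|---|---|---|
| $(0,0,w_1^*,w_2^*)$ | $(kw_1^*+b-d,\ kw_2^*+b-d)$ | $0$ |
| $(1,1,w_1^*,w_2^*)$ | $(kw_1^*+a-c,\ kw_2^*+a-c)$ | $0$ |
| $(1,0,0,1)$ | $(b-d,\ a-\frac{b+c}2)$ | $\varepsilon(b-c)$ |
| $(1,0,1,0)$ | $(\frac{b+c}2-d,\ a-c)$ | $\varepsilon(b-c)$ |

The stated inequalities say that both policies are blocked, and that each attitude is blocked or at rest. Lemma 1 therefore applies.

At a point of type 3 we have $F=0$. By (2), the vector $(1,1,0,0)$ is an eigenvector of $J$ with real eigenvalue $u\neq0$. If the point is interior, it is unstable by Lemma 2. ∎

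Intuitively, near a point of type 1 or 2 the boundary pulls the policies back at a rate bounded away from zero. Any drift of the attitudes away from the point is at most proportional to the policy error, so the pull dominates.

## 5 Further Analysis of the Equilibrium Points

### 5.1 Boundary points of the third type

On the boundary of $K$ the Jacobian no longer decides stability. For example, take $a=-1$ and $b=c=d=0$. Then $(0,0,w^*,w^*)$ is of type 3, and $J$ has the eigenvalue $1$. Yet the point is stable, because the attitudes are constant and $f_i=-p_{-i}\le0$. The complete answer is as follows.

**Theorem 2.** *A point $\xi^*=(p^*,p^*,w^*,w^*)\in K$ of type 3 is unstable if and only if one of the following holds:*

- *(a) $u>0$;*
- *(b) $u<0$ and $0<p^*<1$;*
- *(c) $u<0$, $\xi^*$ is a vertex of $K$, and some point of type 3 is interior to $K$.*

*Proof.* Suppose $u>0$. For small $\delta\ne0$ of a suitable sign, $p_1=p_2=p^*+\delta e^{ut}$ with $w_1=w_2=w^*$ is a solution until the policies reach $0$ or $1$. So $\xi^*$ is unstable.

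Now let $u<0$. Relabeling the two actions replaces $p_i$ by $1-p_i$, so we may assume $p^*<1$.

If $k=0$, the attitudes are constant and (c) cannot hold. For $p^*>0$, the difference $p_1-p_2$ grows like $e^{-ut}$ near $\xi^*$, which gives instability. For $p^*=0$, we have $f_i=up_{-i}\le0$, which gives stability.

Assume $k\ne0$, and put
$$x=p_1-p_2,\qquad z_i=k(w_i-w^*),\qquad \kappa=2\varepsilon k^2.$$
Each $z_i$ ranges over a closed interval $I$ containing $0$. Apart from blocking,

$$
\dot p_i=u(p_{-i}-p^*)+z_i,\qquad \dot z_1=-\kappa x,\qquad \dot z_2=\kappa x.\tag{3}
$$

Case (c) means that $p^*=0$ and $\min I=0$. Fix a compact neighborhood $U$ of $\xi^*$ in $K$ that meets only those faces of $K$ which contain $\xi^*$.

*Instability in cases (b) and (c).* For $s\in I$, let
$$E_s=\kappa x^2+(z_1-s)^2+(z_2-s)^2.$$
In $U$, a policy $p_j$ can be blocked only in case (c). Then $p_j=0<p_{-j}$, because $z_j\ge0$. Hence, whenever the state is in $U$ and each $z_i$ is interior to $I$ or equal to $s$, (3) gives

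$$
\dot E_s=2\kappa x(\dot x-z_1+z_2)=
\begin{cases}2\kappa|u|x^2&\text{if no policy is blocked,}\\ 2\kappa|x|z_j&\text{if $p_j$ is blocked.}\end{cases}\tag{4}
$$

Both values are nonnegative.

Suppose that a solution with $x(0)\ne0$ stays in $U$. By (4), $E_0$ is nondecreasing along it. By (F3), $E_0$ is constant along every solution in its limit set.

Such a limit solution has $x\equiv0$. Indeed, on a time interval where $x>0$, (4) would force case (c) and $z_2\equiv0$, although the velocity $\kappa x$ of $z_2$ points into $I$. The case $x<0$ is symmetric. Since $x\equiv0$, no policy is blocked, and (3) gives $z_1=z_2$.

The original solution therefore has $\liminf_{t\to\infty}E_s=0$ for some $s\in I$. But $E_s$ is positive at time $0$, and it cannot decrease while it is sufficiently small, because (4) then applies. This is a contradiction. So every solution with $x(0)\ne0$ leaves $U$.

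*Stability in the remaining cases.* Here $p^*=0$, and either $\max I=0$ or $0$ is interior to $I$. We use the coordinates $\xi=(p_1,p_2,z_1,z_2)$ and put
$$m=z_1+z_2,\qquad\|\xi\|^2=2\kappa(p_1^2+p_2^2)+z_1^2+z_2^2.$$
In $U$ a blocked coordinate equals zero, so (3) gives

$$
\tfrac{d}{dt}\|\xi\|^2=8\kappa u\,p_1p_2+2\kappa m\,(p_1+p_2).\tag{5}
$$

If $\max I=0$, then $m\le0$, and (5) proves stability.

If $0$ is interior to $I$, the only constraints near $\xi^*$ are $p_i\ge0$. We may thus study (3) on the cone $[0,\infty)^2\times\mathbb R^2$. There (5) holds, $m$ is conserved, and positive multiples of solutions are solutions.

First let $m=0$. The norm is nonincreasing, and by (F3) and (5) every limit solution has $p_1p_2\equiv0$. Suppose that $p_1>0$ at some time on a limit solution. As long as this lasts, $p_2=0$, $\dot p_1=z_1$ and $\dot z_1=-\kappa p_1$. So $p_1$ reaches $0$ in finite time, with $z_1<0$. Shortly before that time, $f_2=up_1-z_1>0$, which contradicts $p_2=0$. Hence $p_1\equiv0$, and likewise $p_2\equiv0$. This requires $z_1,z_2\le0$, and so $z_1=z_2=0$.

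Thus the norm decreases to $0$ whenever $m=0$. Dini's theorem on the compact set $\{m=0,\ \|\xi\|=1\}$, followed by scaling, gives a time $T$ in which every solution with $m=0$ at least halves its norm.

For general $m$, subtract $m/2$ from both $z_i(0)$. This gives a starting point with $m=0$ and no larger norm. Comparing the two solutions by (F1), we obtain a constant $M$, independent of the solution, such that

$$
\|\xi(t)\|\le\|\xi(0)\|+M|m|\quad(0\le t\le T),\qquad
\|\xi(T)\|\le\tfrac12\|\xi(0)\|+M|m|.
$$

Iteration gives $\|\xi(t)\|\le\|\xi(0)\|+3M|m|$ for all $t\ge0$. Since $|m|\le\sqrt2\,\|\xi(0)\|$, the point is stable. ∎

The exception already occurs in the motivating example of [1].

**Corollary 1.** *In the PD game of Table 1, the type 3 points $(0,0,\frac25,\frac25)$ and $(1,1,\frac45,\frac45)$ are stable. All other points of type 3 are unstable.*

*Proof.* Here $u=-1$ and $p^*=\frac52w^*-1$. Apply Theorem 2. ∎

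### 5.2 Equilibria outside the three types

Next we determine which equilibria the list omits.

**Proposition 1.** *Suppose that $u\ne0$, $b\ne c$, $b\ne d$, $a\ne c$ and $b+c\notin\{2a,2d\}$. Every equilibrium not listed in Theorem 1 is one of the following:*

1. *a point satisfying the conditions of type 1 with weak inequalities;*
2. *an unstable point with $p_1\ne p_2$ and both policies mixed. Such a point is unique up to exchanging the agents, and occurs only if points of type 2 exist.*

*Proof.* Let $p_1=p_2$. If this value is $0$ or $1$, the equilibrium conditions are the weak inequalities of type 1. Otherwise $f_1=f_2=0$, so $w_1=w_2$ and the point is of type 3.

Let $p_1>p_2$. Both attitudes must be blocked, so $(w_1,w_2)$ is $(0,1)$ if $k>0$ and $(1,0)$ if $k<0$. Also $f_1\ge0\ge f_2$. Since $f_1-f_2=-u(p_1-p_2)-|k|$, we get $u<0$.

Moving the policies to $(1,0)$ therefore preserves $f_1\ge0\ge f_2$. Both inequalities are strict there by hypothesis, so the resulting point is of type 2. As $f_i$ does not depend on $p_i$, it follows that the original equilibrium has $p_1=1$ if and only if $p_2=0$.

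If it is not itself of type 2, both policies are thus mixed, and $f_1=f_2=0$ determines them. For small $\delta>0$, the solution with policies $(p_1+\delta e^{-ut},\,p_2-\delta e^{-ut})$ and constant attitudes shows that it is unstable. ∎

An example of the second kind is $(\frac12,\frac13,0,1)$ in the game $a=d=0$, $b=2$, $c=4$.

### 5.3 Coordination games

Theorem 4 of [1] concerns coordination games that need not be symmetric, and its proof uses eigenvalues obtained in Matlab. In these games $u_i=\partial^2V_i/\partial p_1\partial p_2>0$ for both agents. Our two lemmas apply here as well. Write $D_j=\partial(V_1-V_2)/\partial p_j$.

**Theorem 3.** *In a coordination game, an equilibrium with $f_1f_2\ne0$ is stable, and an interior equilibrium with $D_1D_2\ne0$ is unstable.*

*Proof.* The first claim is Lemma 1. For the second, $\alpha=\partial f_1/\partial p_2$ and $\beta=\partial f_2/\partial p_1$ are convex combinations of $u_1$ and $u_2$, so they are positive. By (1), the only other entries of $J$ that can be nonzero are

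$$
\frac{\partial f_1}{\partial w_1}=-\frac{D_1}2,\qquad \frac{\partial f_2}{\partial w_2}=\frac{D_2}2,\qquad \frac{\partial g_1}{\partial p_j}=-\frac{\partial g_2}{\partial p_j}=\varepsilon D_j.
$$

Hence $\operatorname{tr}J^3=-\frac32\varepsilon D_1D_2(\alpha+\beta)$ is real and nonzero. The eigenvalues cannot all have real part zero, and Lemma 2 applies. ∎

The condition $D_1D_2\neq0$ is absent from [1], but it cannot simply be dropped. Put $q_i=p_i-\frac12$, and take $V_1=q_1q_2$ and $V_2=q_1q_2-hq_1$ with $h>\sqrt{2/\varepsilon}$. In the interior, (1) gives $\ddot q_1=(1-\varepsilon h^2/2)q_1$, so $q_1$ oscillates harmonically. The other three velocities are constant multiples of $q_1$. The interior equilibria, given by $q_1=0$ and $q_2=hw_1/2$, are therefore stable.

## 6 Conclusion

The stability analysis of SA-IGA in symmetric games follows from a distance inequality and a vanishing trace. Types 1 and 2 are stable, as stated in [1]. Type 3 is unstable, except at the pure-policy points identified in Theorem 2, where the projection makes it stable. All of these results are local. Describing the basins of attraction, particularly that of mutual cooperation, is a natural next step.
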